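\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\err}{\mathrm{err}}
\newcommand{\amb}{\mathrm{amb}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Learning without Groundings: Complete Descriptions of Random Scenes Determine Relations up to Hidden Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the meanings of predicates can be learnt from true scene descriptions whose variables are not linked to objects. The vocabulary is finite and has arity at most $k$, the objects of a scene are independent and identically distributed, groundings are injective, and each scene is described completely with probability bounded away from zero. We prove that two interpretations agree on the descriptions of scenes of every size if and only if one arises from the other by replacing hidden linear orders. Every interpretation without a hidden order is determined by scenes of $24k^2$ objects, and quadratically many objects are sometimes necessary. For such scenes we also bound the error of the learnt predicates in terms of the loss. The same methods give an approximate answer to Fra\"iss\'e's reconstruction problem in every arity: two finite structures on the same set that are isomorphic on all subsets of at most $m(\varepsilon)$ elements are isomorphic up to an $\varepsilon$-fraction of their tuples.
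\end{abstract}

\section{Introduction}

A learner who is shown a scene and told that ``something is smaller than something red'' faces two unknowns: what the words mean, and which objects they refer to. Bj\"orklund, Dahlgren Lindstr\"om, and Drewes~\cite{BDD} formalise this situation by \emph{template algebras}. The learner fills in the missing operations so as to maximise the value of the descriptions, each taken under its best grounding. They propose this objective for learning unary predicates from scenes, and ask about predicates of higher arity, about quantifiers, and about groundings that send two variables to the same object. Behind these questions lies a more basic one. If the learner reaches the optimum, has it learnt the intended meanings?

For relations, the answer can be no. Suppose that the only predicate is `smaller than'. Every scene is then a linear order, and linear orders of the same finite size are isomorphic. A learner who takes the word to mean `darker than' finds a perfect grounding for every description it will ever hear. The same happens with betweenness, with cyclic orders, and with orders that concern only some of the objects. Yet the ambiguity is fragile: it disappears if the vocabulary also contains a colour word that is unrelated to size (Example~\ref{ex:colour}).

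We prove that hidden linear orders are the only source of ambiguity, in every arity. We assume a finite vocabulary of arity at most $k$, independent and identically distributed objects, injective groundings, and a speaker who describes the scene completely with probability bounded away from zero. The distribution and the measurable predicates are otherwise arbitrary, and null sets are ignored. In this setting, we show that
\begin{itemize}
\item two interpretations are indistinguishable on scenes of every size exactly when one is a \emph{reordering} of the other (Theorem~\ref{th:class}),
\item scenes of $24k^2$ objects determine an interpretation exactly when it has no hidden order (Theorem~\ref{th:ident}), whereas fewer than $k(k+1)/2$ objects do not always suffice, and
\item on such scenes, a learner with small loss is correct on most tuples, up to a permutation of nearly interchangeable arguments (Theorem~\ref{th:bounded}). This gives a finite-sample guarantee for the objective of~\cite{BDD} when the candidates include the target and have finite VC dimension (Corollary~\ref{co:sample}).
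\end{itemize}
Quantifiers do not reduce the ambiguity, while non-injective groundings can increase it. These results concern the information in the examples. We do not claim an efficient algorithm for finding the optimum.

The methods also apply to a classical problem on finite relations. We show that two structures which are isomorphic on every small subset of their common domain are almost isomorphic (Theorem~\ref{th:finite}). The exact form of this statement is known to fail from arity three onwards.

\subsection{Related work}

Learning word meanings under referential uncertainty was studied algorithmically by Siskind~\cite{Siskind}. For unary predicates, the problem is close to multiple-instance learning, which Blum and Kalai~\cite{BK} reduce to learning with noise when the objects are independent. Wang, Tsamoura, and Roth~\cite{WTR} give conditions for learning the hidden labels of individual inputs from a function of these labels. Marconato et al.~\cite{MTVP} analyse unintended optima of neuro-symbolic objectives. In our setting, the hidden labels belong to overlapping tuples and are revealed only up to a permutation of the objects.

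This connects the learning problem to the theory of relations~\cite{Fraisse}. Fra\"iss\'e asked whether two finite relations on the same set must be isomorphic if their restrictions to each subset of bounded size are. Lopez~\cite{Lopez} proved that six elements suffice for binary relations, and Pouzet~\cite{Pouzet79} showed that no bound exists for ternary ones. The binary theory, including its infinite version~\cite{Hagendorf}, already gives linear orders a central role, so the case $k=2$ of Theorem~\ref{th:class} should be regarded as close to known results. We know of no earlier classification, measurable or approximate, for higher arities.

Our interchangeability relation is a probabilistic form of the equivalence behind monomorphic decompositions~\cite{PT,OP,LPSW}. The connection between such equivalences and linear orders goes back to Fra\"iss\'e, and Lemma~\ref{lm:separate} is in the spirit of Frasnay's local criteria for chainability~\cite{Frasnay}. Other borrowed tools are credited where they are used.

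\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:learning} defines the learning problem. Section~\ref{sec:twins} develops the finite combinatorics, which Section~\ref{sec:results} applies to random scenes and to finite domains. Section~\ref{sec:future} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$ is an integer, $C$ is a finite set of \emph{colours}, and $[n]=\{1,\dots,n\}$.

\subsection{Finite structures}

A \emph{structure} on a finite set $V$ is a mapping $A$ that assigns a colour to every $k$-tuple of distinct elements of $V$. Tuples in a structure are always of this kind. The restriction of $A$ to $U\subseteq V$ is denoted by $A|U$, or just by $U$ when $A$ is understood. An \emph{embedding} is an injection that preserves colours, and an \emph{isomorphism} is a bijective embedding. We write $A\cong B$ if $A$ and $B$ are isomorphic.

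\subsection{Random scenes}

Let $(X,\mu)$ be a standard Borel probability space of \emph{objects}, such as $\mathbb R^n$ with any distribution. An \emph{interpretation} is a Borel mapping $A\colon X^k\to C$. A \emph{scene} is a tuple $x\in X^m$. It carries the structure $A[x]$ on its set of positions $[m]$, in which $(i_1,\dots,i_k)$ has colour $A(x_{i_1},\dots,x_{i_k})$. For interpretations $A$ and $B$, let
\[
\err(A,B)=\mu^k\{x\mid A(x)\neq B(x)\},\qquad
\Delta_m(A,B)=\mu^m\{x\mid A[x]\not\cong B[x]\}.
\]
The following is a probabilistic form of a lemma of Pouzet~\cite{Pouzet76}.

\begin{lemma}\label{lm:smaller}
If $j\le m$, then $\Delta_j(A,B)\le\binom{m+j}{j}\Delta_m(A,B)$.
\end{lemma}

\begin{proof}
By Gottlieb's theorem~\cite{Gottlieb}, a real function on the $j$-subsets of $[m+j]$ is zero if its sum over the $j$-subsets of each $m$-subset is zero. Draw a scene $x$ of size $m+j$. Except with probability at most $\binom{m+j}{j}\Delta_m(A,B)$, the structures $A[x]$ and $B[x]$ are isomorphic on every $m$-subset. In that case, apply the theorem to $U\mapsto\mathbf 1[A[x]|U\cong F]-\mathbf 1[B[x]|U\cong F]$ for each structure $F$ on $[j]$. It follows that they are isomorphic on every $j$-subset.
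\end{proof}

\section{Learning from Ungrounded Descriptions}\label{sec:learning}

We use the template algebra of~\cite[Section~4.3]{BDD}, extended to relations. Truth values lie in $[0,1]$, and conjunction, disjunction, and negation are interpreted as $\min$, $\max$, and $a\mapsto1-a$. Finitely many predicates, of arities between $1$ and $k$, are left undefined. An \emph{instance} assigns a Borel function with values in $[0,1]$ to each of them. An \emph{example} consists of a term $\varphi$ and a scene. Its \emph{value} is the maximum of $\varphi$ over all injective assignments of positions of the scene to the variables.

Every instance yields an interpretation. We round each predicate, regarding it as true if its value exceeds $1/2$, and colour $(x_1,\dots,x_k)$ by the truth values of all atomic formulas in $x_1,\dots,x_k$. For scenes of size at least $k$, the isomorphisms are then exactly the bijections that preserve all atomic formulas.

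The \emph{target} is a $\{0,1\}$-valued instance with interpretation $A$. To generate an example, a scene is drawn from $\mu^m$, where $m\ge k$, and a speaker randomly chooses a term that has value $1$ under the target. The speaker is \emph{$\vartheta$-thorough}, for $\vartheta>0$, if on every scene it chooses a \emph{complete description} with probability at least $\vartheta$. This is the conjunction of all literals in $m$ variables that hold under some bijective grounding. The grounding is not revealed.

Consider an instance with interpretation $B$, and define its \emph{loss} as one minus the expected value of an example. If a complete description of $x$ has value above $1/2$, then its best grounding yields an isomorphism between $A[x]$ and $B[x]$. Hence
\begin{equation}\label{eq:loss}
\Delta_m(A,B)\le\frac2\vartheta\cdot\text{loss}.
\end{equation}
Conversely, if $\Delta_m(A,B)=0$, then on almost every scene the rounded instance gives every term the same value as the target does. This remains true if the language is extended by quantifiers or other constructs invariant under isomorphism. The optimal $\{0,1\}$-valued instances are therefore exactly those with $\Delta_m(A,B)=0$.

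We now define the ambiguity illustrated in the introduction.

\begin{definition}[Reordering]\label{def:reorder}
Let $X_1,X_2,\dots$ be at most countably many disjoint Borel sets of positive measure, called \emph{scales}. A \emph{score} is a Borel function $s\colon\bigcup_lX_l\to[0,1]$ that is uniformly distributed on each scale. The \emph{trace} $\tau_s(x)$ of $x\in X^k$ consists of
\begin{itemize}
\item the \emph{base}, obtained from $x$ by replacing every entry that lies in a scale by the name of that scale, and
\item for each scale, the order in which $s$ puts the positions whose entries lie in it.
\end{itemize}
Ties have probability zero and are broken by position. We call $B$ a \emph{reordering} of $A$ if there are scales, scores $s,s'$, and a Borel mapping $\Phi$ such that
\[
A=\Phi\circ\tau_s\quad\text{and}\quad B=\Phi\circ\tau_{s'}\qquad\text{almost everywhere.}
\]
We say that $A$ \emph{has a hidden order} if it has such a representation $\Phi\circ\tau_s$ in which, for a set of bases of positive probability, the value of $\Phi$ depends on the orders.
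\end{definition}

Given the base, all choices of orders are equally likely. If $A$ comes from predicates, then so does each of its reorderings, up to a null set: each atomic formula is a component of $\Phi$ that depends only on the part of the trace concerning its arguments.

For quantitative statements, we measure how easily two objects are told apart.

\begin{definition}[Interchangeability]\label{def:d}
Fix $A$. A tuple $z\in X^{15k}$ \emph{separates} the objects $u$ and $v$ if $A[z',u]\not\cong A[z',v]$ for some prefix $z'$ of $z$. Let $d(u,v)$ be the probability that a random $z$ separates them, and write $u\equiv v$ if $d(u,v)=0$.

A permutation $\sigma$ of $[k]$ is \emph{$\eta$-small} at $x\in X^k$ if $d(x_i,x_{\sigma(i)})\le\eta$ for all $i$. With $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(k)})$, let
\[
\amb_A(\eta)=\mu^k\{x\mid A(x_\sigma)\ne A(x)\text{ for some $\sigma$ that is $\eta$-small at }x\}.
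\]
\end{definition}

For fixed $z$, not being separated is an equivalence relation. Thus $d$ is a Borel pseudometric and $\equiv$ is an equivalence relation. Since there are only finitely many permutations, $\amb_A(\eta)$ tends to $\amb_A(0)$ as $\eta\to0$.

\section{Twins, Chains, and Blocks}\label{sec:twins}

In this section, $A$ and $B$ are structures on a finite set $V$. Our aim is to control an unknown isomorphism. The idea is to give different elements different numbers of near-copies, so that they can be recognised by counting.

\subsection{Sliding along chains}

Distinct elements $u,v$ are \emph{twins} in $A$ if replacing $u$ by $v$ preserves the colour of every tuple that contains $u$ but not $v$. This defines an undirected graph on $V$. Its connected components are the \emph{blocks}, and its simple paths are the \emph{chains}. A chain is \emph{long} if it has at least $2k$ elements. We use three simple facts.
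\begin{enumerate}
\item[(F1)] Twins remain twins in every restriction containing them. If $u,v$ are not twins, then there is a \emph{witness}: a set of $k-1$ other elements such that $u,v$ are not twins in any restriction containing them and this set.
\item[(F2)] Distinct twins $u,v$ of an element $w$ are twins in $V\setminus\{w\}$, since we may replace $u$ by $w$ and then $w$ by $v$. Hence, in any restriction, what remains of a chain is a chain, and what remains of a block is connected.
\item[(F3)] The colour of a tuple is unchanged if its entries in a chain are moved within the chain, keeping their order along it. Indeed, such a move can be made one edge at a time. We call this \emph{sliding}.
\end{enumerate}

\begin{lemma}\label{lm:slide}
If $U,U'\subseteq V$ meet each block in equally many elements, then there is an isomorphism $A|U\to A|U'$ that keeps every element in its block.
\end{lemma}

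\begin{proof}
Replacing an element of $U$ by a twin outside $U$ is such an isomorphism. If $U\neq U'$, take a chain from some $u\in U\setminus U'$ to some $v\in U'\setminus U$. Move the last element of $U$ on this chain to $v$, the preceding one to the place just vacated, and so on. This turns $U$ into $(U\setminus\{u\})\cup\{v\}$, and we conclude by induction.
\end{proof}

\begin{lemma}\label{lm:shorten}
Let $P$ be a chain, let $P'\subseteq P$ have at least $2k$ elements, and let $V'=(V\setminus P)\cup P'$.
\begin{enumerate}
\item[(i)] If $b\notin P$ is a twin in $V'$ of an element of $P'$, then it is a twin in $V$ of an end of $P$.
\item[(ii)] The blocks of $A|V'$ are the intersections of $V'$ with the blocks of $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a\in P'$ be the twin of $b$. Reversing $P$ if necessary, at least $k-1$ elements of $P'$ precede $a$. Let $e$ be the last element of $P$, and let $y$ be a tuple containing $e$ but not $b$. Slide $e$ to $a$, and the other entries of $y$ in $P$ to elements of $P'$ before $a$. In the tuple with $b$ in place of $e$, slide these other entries in the same way. The resulting two tuples lie in $V'$ and differ by replacing $a$ with $b$, so they have the same colour. Thus $e$ and $b$ are twins.

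(ii) If $a,b\notin P$ are twins in $V'$, then they are twins in $V$, because entries in $P$ can be slid into $P'$. Together with (i), this shows that twins in $V'$ always lie in a common block of $A$. The converse inclusion follows from (F2).
\end{proof}

Below, a permutation of a subset is extended by the identity on the remaining elements.

\begin{lemma}\label{lm:branch}
Let $R$ be a chain, and let $e\in R$ have at least $k$ elements of $R$ on either side. If $e$ has a twin $w\notin R$, then every permutation of $R$ is an automorphism.
\end{lemma}

\begin{proof}
We show that the entries of a tuple in $R\cup\{w\}$ can be placed arbitrarily in this set without changing the colour. If $w$ is an entry, slide the other entries away from $e$ and move $w$ to $e$. By (F3), it now suffices to exchange two entries that are consecutive along $R$. Slide the first of them to $e$, all earlier entries to the beginning of $R$, and all later entries to its end. Move the first entry to $w$, slide the second to the predecessor of $e$, and move the first back to $e$.
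\end{proof}

\subsection{Separating blocks}

Deleting elements may merge blocks. The next lemma shows that a number of elements linear in $k$ nevertheless suffices to tell two long chains in different blocks apart.

\begin{lemma}\label{lm:separate}
Let $P$ and $Q$ be chains in different blocks of $A$, each with at least $2k+2$ elements. There are $u\in P$, $v\in Q$, and $T\subseteq V\setminus\{u,v\}$ with $|T|\le15k$ such that $A|(T\cup\{u\})\not\cong A|(T\cup\{v\})$.
\end{lemma}

\begin{proof}
Choose a minimal $U\subseteq V\setminus(P\cup Q)$ such that $P$ and $Q$ lie in different blocks of $S=P\cup Q\cup U$. We first show that $|U|\le11k-12$.

In $S$, no element of $P$ has a twin outside $P$. Such a twin $z$ would belong to $U$ and would extend the chain $P$, by Lemma~\ref{lm:shorten}(i). By part~(ii), deleting $z$ would then not merge any blocks, contrary to minimality.

A \emph{bridge} is a chain that runs through $P$ in one of its two directions, then through zero or more elements of $U$, and then through $Q$ in one of its two directions. For each $z\in U$, there is a bridge in $S\setminus\{z\}$: take a shortest chain from $P$ to $Q$, and apply Lemma~\ref{lm:shorten}(i) at both ends. Fix such a bridge, and let $(e_z,w_z)$ be the edge by which it leaves $P$.

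Suppose first that every permutation of $P$ is an automorphism of $S$. Fix $p\in P$, $q\in Q$, and a witness for this pair in $S$. In $S\setminus\{z\}$, the entries of a tuple on the bridge can be slid into $P$ and permuted there, so $p$ and $q$ are twins. Hence every $z\in U$ lies in the witness, and $|U|\le k-1$.

Otherwise, fix a tuple $y$ in $S$ whose colour is changed by a permutation of $P$. By (F3), it has at least two entries in $P$, so the set $Z$ of its entries in $U$ has size at most $k-2$. The elements $e_z,w_z$ are twins in $S\setminus\{z\}$ but not in $S$, so $z$ lies in every witness for them. Each pair therefore equals $(e_z,w_z)$ for at most $k-1$ elements $z$.

We claim that the elements of $U\setminus Z$ give at most ten pairs. At most four pairs have $w_z\in Q$. If there were seven others, then four elements $z\in U\setminus Z$ would have a common $e_z=e$ and pairwise distinct $w_z\in U$. Of the six unordered pairs $\{z,z'\}$ of these elements, at most four satisfy $w_z=z'$ or $w_{z'}=z$. Choose one that does not. In $S\setminus\{z,z'\}$, both $w_z$ and $w_{z'}$ are twins of $e$, and by (F2) some bridge leaves $P$ at $e$. A shortest such bridge cannot contain both $w_z$ and $w_{z'}$. By Lemma~\ref{lm:branch}, every permutation of $P$ is an automorphism of $S\setminus\{z,z'\}$. This set contains $y$, a contradiction. Thus $|U|\le(k-2)+10(k-1)=11k-12$.

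Let $T$ consist of $U$, of $2k$ elements of $P$, and of $2k$ or $2k+1$ elements of $Q$. By Lemma~\ref{lm:shorten}(ii), the choice can be made so that the blocks of $T$ meeting $P$ and $Q$ have different sizes $a$ and $b$. Adding $u\in P\setminus T$ changes these sizes to $a+1$ and $b$, whereas adding $v\in Q\setminus T$ changes them to $a$ and $b+1$. All other blocks are unchanged. The two multisets of block sizes differ, so the structures are not isomorphic.
\end{proof}

\subsection{Recognising blocks by their sizes}

\begin{lemma}\label{lm:mark}
Let $V$ be the disjoint union of $W,P_1,\dots,P_r$, where each $P_i$ is a chain in both $A$ and $B$. Let $n\ge2k$ and $h=r+\lfloor\sqrt{2|W|}\rfloor$. Assume that $|P_i|\ge n+h$ for all $i$, and that $A|U\cong B|U$ whenever $|U|\le|W|+r(n+h)$. Then there are $t_1\in P_1,\dots,t_r\in P_r$ and an embedding of $B|\{t_1,\dots,t_r\}$ into $A$ that keeps every $t_i$ in its block of $A$.
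\end{lemma}

\begin{proof}
Start with a set $S$ consisting of $W$ and $n$ elements of each $P_i$. By Lemma~\ref{lm:shorten}(ii), the blocks of $A$ on any superset of $S$ are obtained by intersecting the blocks of $A$ with that superset. The same holds for $B$.

Call a block of $A$ \emph{main} if it contains some $P_i$. The other blocks are disjoint subsets of $W$, so they have at most $\lfloor\sqrt{2|W|}\rfloor$ different sizes. Treat the main blocks in turn. For each, add at most $h-1$ elements of one of its chains $P_i$ to $S$, so that its size in $S$ differs from those of the non-main blocks and of the earlier main blocks. Afterwards, no main block shares its size with another block of $A|S$.

For each $i$, pick $p_i\in P_i\setminus S$. The structures $A$ and $B$ have the same multiset of block sizes on $S$, and also on $S\cup\{p_i\}$. In each structure, adding $p_i$ increases exactly one size by one, namely that of the block containing $S\cap P_i$. These two blocks therefore have the same size. By uniqueness of this size, any isomorphism $B|S\to A|S$ maps the one onto the other. Choose any $t_i\in S\cap P_i$ and restrict the isomorphism.
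\end{proof}

Let $\approx$ be an equivalence relation on $T\subseteq V$. Two linear orders $<$ and $<'$ on $T$ \emph{fit} $\approx$ if $A(y)=B(y')$ for all tuples $y,y'$ in $T$ such that
\[
y_i\approx y_i'\ \text{ for all $i$},\qquad\text{and}\qquad
y_i<y_j\iff y_i'<'y_j'\ \text{ whenever }y_i\approx y_j.
\]
This property passes to subsets of $T$.

\begin{lemma}\label{lm:align}
If $n\ge r$ in Lemma~\ref{lm:mark}, then there are two orders on $T=\{t_1,\dots,t_r\}$ that fit the relation of lying in the same block of $A$.
\end{lemma}

\begin{proof}
Choose one chain $P_i$ in each main block. Lemma~\ref{lm:slide} gives an embedding $f$ of $A|T$ into $A$ that maps every element into the chosen chain of its block. Lemma~\ref{lm:mark}, followed by Lemma~\ref{lm:slide}, gives an embedding $g$ of $B|T$ into $A$ with the same property. Choose $<$ and $<'$ so that $f$ and $g$, respectively, are increasing within each block. For $y,y'$ as above, corresponding entries of $f(y)$ and $g(y')$ lie in the same chains and in the same order. By (F3), $A(y)=A(f(y))=A(g(y'))=B(y')$.
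\end{proof}

\section{What the Descriptions Determine}\label{sec:results}

We return to interpretations $A$ and $B$ on $(X,\mu)$. Long chains are supplied by a standard combination of Ramsey's theorem with the counting argument of Erd\H{o}s~\cite{Erdos}.

\begin{lemma}\label{lm:blow}
For all $r,w,L$ there is an $M$, depending only on $r,w,L,k,|C|$, with the following properties. Draw a scene consisting of $r$ rows $(x_{i,1},\dots,x_{i,M})$ and a tuple $z\in X^w$, and let $W$ be the set of positions of $z$.
\begin{enumerate}
\item[(i)] For every Borel set $E\subseteq X^{r+w}$, with probability at least $\mu^{r+w}(E)^{M^r}$, all \emph{transversals} $(x_{1,j_1},\dots,x_{r,j_r},z)$ belong to $E$.
\item[(ii)] In every outcome, one can choose a set $P_i$ of $L$ positions in each row $i$ so that the $P_i$ are chains in both structures induced on $W\cup P_1\cup\dots\cup P_r$.
\end{enumerate}
\end{lemma}

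\begin{proof}
By Jensen's inequality, requiring an event of probability $p$ to hold for $M$ independent copies of one coordinate gives an event of probability at least $p^M$. Doing this for each row proves (i).

For (ii), label every choice of one $k$-subset per row by the pair of structures induced on these subsets and $W$, naming the positions by row and rank. The number of labels does not depend on $M$. By the product Ramsey theorem~\cite{GRS}, if $M$ is large, then there are subrows of length $L+k$ in which all choices have the same label. Discard the last $k$ positions of each subrow. Every set of at most $k$ remaining positions of a row is an initial part of a $k$-subset of its subrow. Hence the colours of a tuple depend only on its entries in $W$, the rows of its other entries, and their order within each row. In particular, consecutive positions are twins.
\end{proof}

\subsection{Scenes of bounded size}

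\begin{theorem}\label{th:bounded}
Let $m\ge24k^2$. There are $c>0$, depending only on $k$ and $|C|$, and $\kappa$, depending also on $m$, such that the following holds for all $X,\mu,A,B$ and all $\eta\in(0,1]$. For every $x\in X^k$ outside a set of measure at most $\kappa\eta^{1-k}\Delta_m(A,B)^c$, we have $B(x)=A(x_\sigma)$ for some $\sigma$ that is $\eta$-small at $x$. In particular,
\[
\err(A,B)\le\amb_A(\eta)+\kappa\,\eta^{1-k}\Delta_m(A,B)^c.
\]
\end{theorem}

\begin{proof}
Let $F$ be the set of $x$ for which there is no such $\sigma$, and let $\varepsilon=\mu^k(F)$. Put $w=15k(k-1)$. Let $E\subseteq X^{k+w}$ consist of all $(x,z^1,\dots,z^{k-1})$, with $x\in F$ and $z^l\in X^{15k}$, such that every pair $x_i,x_j$ with $d(x_i,x_j)>\eta$ is separated by some $z^l$.

Fix $x\in F$ and draw the $z^l$ in turn. Not having been separated is an equivalence relation on the $k$ positions. As long as a pair at distance above $\eta$ remains unseparated, the next draw increases the number of classes with probability at least $\eta$. At most $k-1$ increases are possible, so $\mu^{k+w}(E)\ge\varepsilon\eta^{k-1}$.

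Apply Lemma~\ref{lm:blow} with $r=k$ and $L=9k$. By Lemma~\ref{lm:smaller} and a union bound, the probability that $A$ and $B$ are non-isomorphic on some set of at most $24k^2$ positions is at most $\kappa_0\Delta_m(A,B)$, where $\kappa_0$ depends only on $k,|C|,m$. It suffices to prove
\[
(\varepsilon\eta^{k-1})^{M^k}\le\kappa_0\Delta_m(A,B).
\]
If this fails, then there is an outcome in which all transversals lie in $E$, and $A$ and $B$ are isomorphic on all these sets. Restrict it to $W\cup P_1\cup\dots\cup P_k$. Lemma~\ref{lm:mark} applies with $n=2k$, since $n+h\le9k$ and $w+9k^2\le24k^2$.

Let $x$ be the tuple of objects at the resulting positions $t_1,\dots,t_k$. By Lemma~\ref{lm:slide}, the image of the embedding can be mapped back onto $\{t_1,\dots,t_k\}$ within blocks. This gives a permutation $\sigma$ with $B(x)=A(x_\sigma)$ such that $t_i$ and $t_{\sigma(i)}$ always lie in the same block of $A$. By Lemma~\ref{lm:slide} again, $A|(T\cup\{t_i\})\cong A|(T\cup\{t_{\sigma(i)}\})$ for all $T\subseteq W$. So no $z^l$ separates $x_i$ from $x_{\sigma(i)}$. As this transversal lies in $E$, the permutation $\sigma$ is $\eta$-small at $x$, contradicting $x\in F$.
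\end{proof}

By~\eqref{eq:loss}, the theorem bounds the error of any instance in terms of its loss. It also yields a guarantee for finite sets of examples, under the usual measurability conventions of VC theory.

\begin{corollary}\label{co:sample}
Let $m\ge24k^2$, and let the speaker be $\vartheta$-thorough. Suppose that the candidate instances include the target, and that the rounded candidates for each predicate have VC dimension at most $D$, where $D\ge1$. With probability at least $1-\beta$ over $n\ge2$ independent examples, every candidate of maximal total value has an interpretation $B$ with
\[
\err(A,B)\le\amb_A(\eta)+\kappa'\eta^{1-k}\left(\frac{D\log n+\log(1/\beta)}{\vartheta n}\right)^{c}
\quad\text{for all }\eta\in(0,1].
\]
Here $\kappa'$ depends only on $m$ and the vocabulary.
\end{corollary}

\begin{proof}
A maximiser gives every example the value $1$. By induction on terms, a value above $1/2$ becomes true after rounding and a value below $1/2$ becomes false. So the rounded maximiser satisfies all examples. If there are $p$ predicates, then by Sauer's lemma the rounded candidates realise at most $\Pi=(2nm^k+1)^{pD}$ patterns of truth values on $2n$ examples. By the bound for consistent hypotheses~\cite{BEHW}, with probability at least $1-\beta$, each one that satisfies the sample fails on a new example with probability at most $(2/n)\log_2(2\Pi/\beta)$. This failure probability is at least $\vartheta\Delta_m(A,B)$. Now apply Theorem~\ref{th:bounded}.
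\end{proof}

In particular, fix $m$ and the vocabulary, and suppose that $\amb_A(\eta)=O(\eta^a)$ for some $a>0$. Then error $\varepsilon$ is reached with a number of examples polynomial in $D$, $1/\varepsilon$, $1/\vartheta$, and $\log(1/\beta)$.

\subsection{Scenes of every size}

In the next two lemmas, assume that $\Delta_m(A,B)=0$ for all $m$. Let $X_1,X_2,\dots$ be the classes of $\equiv$ that have positive measure. By Fubini's theorem, two independent objects are almost surely inequivalent unless they lie in a common $X_l$.

\begin{lemma}\label{lm:fit}
For every $N$ and almost every $x\in X^N$, there are two orders on $[N]$ that fit the relation $\{(i,j)\mid x_i\equiv x_j\}$ with respect to $A[x]$ and $B[x]$.
\end{lemma}

\begin{proof}
Suppose not, and extend $x$ to an infinite random sequence. Almost surely, any two inequivalent objects among the first $N$ are separated by later ones. Hence, for some $r\ge N$, there is a set $E\subseteq X^r$ of positive measure such that, for $x\in E$,
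\begin{enumerate}
\item[(a)] no two orders on $[N]$ fit,
\item[(b)] if $i,j\le N$ and $x_i\not\equiv x_j$, then $A[x]|(T\cup\{i\})\not\cong A[x]|(T\cup\{j\})$ for some $T\subseteq[r]\setminus[N]$, and
\item[(c)] the set of pairs $(i,j)$ with $x_i\equiv x_j$ does not depend on $x$.
\end{enumerate}
Apply Lemma~\ref{lm:blow} with $w=0$ and $L=n+r+2$, where $n=\max(2k,r)$. With positive probability, all transversals lie in $E$. Almost surely, $A$ and $B$ are isomorphic on every set of positions. By the definition of $\equiv$, it also holds almost surely that $A|(T\cup\{u\})\cong A|(T\cup\{v\})$ whenever the positions $u,v$ hold equivalent objects and $T$ consists of at most $15k$ other positions. Fix an outcome with these three properties, and restrict it to $P_1\cup\dots\cup P_r$.

Take $t_1,\dots,t_r$ from Lemma~\ref{lm:align}, and let $x\in E$ be the corresponding transversal. Let $i,j\le N$ be distinct. If $t_i$ and $t_j$ lie in the same block of $A$, then $x_i\equiv x_j$ by Lemma~\ref{lm:slide} and~(b). Conversely, if $x_i\equiv x_j$, then by~(c) every object in row $i$ is equivalent to every object in row $j$. Lemma~\ref{lm:separate} then shows that $P_i$ and $P_j$ lie in the same block. Thus the orders of Lemma~\ref{lm:align}, restricted to $t_1,\dots,t_N$, contradict~(a).
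\end{proof}

We next turn these finite orders into scores, which at first may be random even when the object is given. Traces are defined for such scores as before.

\begin{lemma}\label{lm:scores}
There are a distribution $\nu$ of triples $(u,s,s')\in X\times[0,1]^2$ and a Borel mapping $\Phi$ with the following properties. The object $u$ has distribution $\mu$, and both $s$ and $s'$ are uniform given $u\in X_l$, for each $l$. For $k$ independent triples with tuple of objects $x$, almost surely $A(x)=\Phi(\tau_s(x))$ and $B(x)=\Phi(\tau_{s'}(x))$.
\end{lemma}

\begin{proof}
Since $X$ embeds as a Borel subset of $[0,1]$, we may assume that $X=[0,1]$. Draw $x\in X^N$, choose a fitting pair of orders uniformly at random, and let $s_i,s_i'$ be the two ranks of $i$, divided by $N$. The triples $(x_i,s_i,s_i')$ are exchangeable. By compactness, along a subsequence of $N$ their finite-dimensional distributions converge weakly to those of an infinite exchangeable sequence. In the limit, the $x_i$ are independent with distribution $\mu$, the $s_i$ are independent and uniform, and so are the $s_i'$.

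The orders given by the first $n$ pairs of scores still fit almost surely. Indeed, apart from ties, the contrary event is a finite union of sets $E\times G$, with $E\subseteq X^n$ Borel and $G$ open, that have probability zero for every $N\ge n$. For any open $O\supseteq E$, the set $O\times G$ has probability at most $\mu^n(O\setminus E)$ for every such $N$. Being open, it satisfies the same bound in the limit, and the bound can be made arbitrarily small.

By de Finetti's theorem, the limit is a mixture of independent and identically distributed sequences. Almost every component has marginals $\mu$, uniform, and uniform, and produces fitting orders almost surely. Let $\nu$ be such a component. On each $X_l$, apply to each score its conditional distribution function, which is continuous. This makes the scores uniform on $X_l$ and almost surely preserves the orders within $X_l$.

Draw $k$ triples with objects $x$. Obtain $x'$ by redrawing every triple whose object lies in some $X_l$ from $\nu$ conditioned on that class. Since the orders fit, $\tau_s(x)=\tau_{s'}(x')$ almost surely implies $A(x)=B(x')$. Condition on the common base and on both traces having a prescribed choice of orders, which has positive probability given the base. Then $A(x)$ and $B(x')$ are independent and almost surely equal, hence constant. Let $\Phi$ assign this constant to the trace.
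\end{proof}

\begin{theorem}\label{th:class}
For interpretations $A$ and $B$, we have $\Delta_m(A,B)=0$ for all $m$ if and only if $B$ is a reordering of $A$.
\end{theorem}

\begin{proof}
Let $B$ be a reordering of $A$. In almost every scene, the permutation that fixes the positions outside the scales and takes the $s$-order to the $s'$-order on each scale carries $s$-traces to equal $s'$-traces. It is therefore an isomorphism.

For the converse, take $\nu$ and $\Phi$ from Lemma~\ref{lm:scores}. Call $X_l$ \emph{idle} if, for almost every base, $\Phi$ does not depend on the order of the positions in $X_l$. We claim that on every other class, $s$ and $s'$ are almost surely functions of the object.

Suppose that $s$ is not such a function on $X_l$. Draw $u\in X_l$ and two conditionally independent scores $a,b$ for it. With positive probability, $0<a<b<1$. Put $u$ at position $i$ of a tuple $x$ whose other entries are drawn from $\nu$. Whether we use $a$ or $b$ as its score, $\Phi$ almost surely returns $A(x)$. Given $u,a,b$, the base, and the orders in the other classes, the scores of the other entries in $X_l$ are independent and uniform. So every ordered distribution of them over $(0,a)$, $(a,b)$, and $(b,1)$ has positive probability. For almost every base, $\Phi$ is therefore unchanged when position $i$ is moved to any other rank within $X_l$. Since $i$ is arbitrary, $X_l$ is idle. The argument for $s'$ is the same, with $B$ in place of $A$.

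Take the classes that are not idle as scales. A trace then records an entry in an idle class as an object, which determines its class, and $\Phi$ needs no further information about it. This gives the representation required by Definition~\ref{def:reorder}.
\end{proof}

\subsection{Identifiability}

The two theorems combine into a characterisation of the meanings that descriptions determine.

\begin{theorem}\label{th:ident}
Let $m\ge24k^2$. For every interpretation $A$, the following are equivalent.
\begin{enumerate}
\item[(a)] Every interpretation $B$ with $\Delta_m(A,B)=0$ equals $A$ almost everywhere.
\item[(b)] Every interpretation $B$ with $\Delta_n(A,B)=0$ for all $n$ equals $A$ almost everywhere.
\item[(c)] $A$ has no hidden order.
\item[(d)] $\amb_A(0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). If (c) fails, write $A=\Phi\circ\tau_s$ with $\Phi$ depending on the orders. For a positive integer $N$, let $s'=Ns\bmod1$ and $B=\Phi\circ\tau_{s'}$. As $N\to\infty$, the pair $(s,s')$ converges in distribution, on each scale, to two independent uniform variables. Hence $\err(A,B)$ tends to the probability that $\Phi$ differs on two independent choices of orders for a common random base. This is positive, so (b) fails by Theorem~\ref{th:class}.

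Assume (c), and apply the proof of Theorem~\ref{th:class} with $B=A$. All classes $X_l$ must be idle, so $A$ is almost everywhere a function of the base with respect to these classes. At almost every tuple, a $0$-small permutation only permutes entries within the classes $X_l$, and so preserves the base. This gives (d). Finally, (d) implies (a) by Theorem~\ref{th:bounded}, letting $\eta\to0$.
\end{proof}

We illustrate the criterion and then show that several hypotheses above are needed.

\begin{example}[Size and colour]\label{ex:colour}
Let an object have a uniform size in $[0,1]$ and, independently, be red or blue with equal probability. If `smaller than' is the only predicate, then $X$ is a single scale and the size is a hidden order. Now add the predicate `red'. Objects of different colours have distance $1$. Objects of the same colour and of sizes $a,b$ are separated by one object of the other colour and of intermediate size, so their distance is at least $|a-b|/2$. Thus $\amb_A(\eta)\le4\eta$, and both predicates are determined. Under the hypotheses of Corollary~\ref{co:sample}, they are learnt from polynomially many examples.
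\end{example}

\begin{example}[Quadratic scenes and injectivity are needed]
Let $X=[k]$ with the uniform distribution. Let a $k$-ary predicate hold for the even permutations of $[k]$ under $A$, and for the odd ones under $B$. A finite space carries no score, so $A$ has no hidden order. Consider a scene of fewer than $k(k+1)/2$ objects. If an element of $[k]$ is missing, the predicate is false throughout the scene under both interpretations. Otherwise, two elements occur equally often, and exchanging their positions is an isomorphism. So (a) fails for every $m<k(k+1)/2$.

If groundings need not be injective, then no scene size suffices. Whenever all elements of $[k]$ occur, any grounding can be composed with a transposition of $[k]$, so every term has the same value under both interpretations.
\end{example}

\begin{example}[Theorem~\ref{th:class} needs every size]
Let $k=4$, $r\ge3$, and $X=\mathbb Z_r\times[0,1]$ with the uniform distribution. Put
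\[
A\bigl((i,a),(i,b),(i+1,a'),(i+1,b')\bigr)=\sgn(a-b)\,\sgn(a'-b'),
\]
and give all other tuples the colour $0$. Obtain $B$ by changing the sign when $i=0$. A scene of fewer than $2r$ objects has at most one object in some layer $j\in[r]$. Reversing the order within each of the layers $1,\dots,j$ is then an isomorphism. On the other hand, consider a scene with two objects in each layer. The product of the $r$ signs around the cycle does not depend on how each pair is ordered, and is an isomorphism invariant. It is $1$ for $A$ and $-1$ for $B$. Hence $\Delta_m(A,B)=0$ for $m<2r$, although $B$ is not a reordering of $A$.
\end{example}

\subsection{Finite domains}

We finally turn to Fra\"iss\'e's problem. Here de Finetti's theorem is replaced by a form of the sampling theorem for dense constraint satisfaction~\cite{AFKK}. We include a proof, which uses a known entropy argument (cf.~\cite{RT}).

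Let $\Lambda$ be a finite set of labels, and let $g\colon(V\times\Lambda)^\ell\to[-G,G]$. The \emph{cost} of a labelled list of elements of $V$ is the average of $g$ over all $\ell$-tuples of its items, with repetitions allowed.

\begin{lemma}\label{lm:sampling}
Let $\theta,\zeta>0$, and let $N$ and $|V|$ be sufficiently large in terms of $\ell,|\Lambda|,G,\theta,\zeta$. If a fraction at least $\theta$ of the lists in $V^N$ have a labelling of cost at most $\alpha$, then the list of all elements of $V$ has a labelling of cost at most $\alpha+\zeta$.
\end{lemma}

\begin{proof}
Choose such a list uniformly, and then such a labelling uniformly. The items $Z_i=(v_i,\lambda_i)$ are exchangeable, and $H(v_1,\dots,v_N)\ge N\log|V|-\log(1/\theta)$. The entropies $h_j=H(Z_{j+1}\mid Z_1,\dots,Z_j)$ are non-increasing and at most $\log|V|+\log|\Lambda|$. By subadditivity and exchangeability,
\[
h_j\ge H(v_{j+1}\mid Z_1,\dots,Z_j)\ge\log|V|-\frac{j\log|\Lambda|+\log(1/\theta)}{N-j}.
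\]
So some $j\le\sqrt N$ satisfies $h_j-h_{j+\ell}=O(N^{-1/2})$. Let $\nu$ be the conditional distribution of $Z_{j+1}$ given $Z_1,\dots,Z_j$. The conditional distribution of the next $\ell$ items has expected relative entropy at most $\ell(h_j-h_{j+\ell})$ with respect to $\nu^\ell$. By the displayed inequality, the first marginal of $\nu$ has expected relative entropy $O(N^{-1/2})$ with respect to the uniform distribution. Label each $v\in V$ independently according to $\nu(\cdot\mid v)$, and arbitrarily where this is undefined. By Pinsker's inequality, the expected cost is at most $\alpha+O(N^{-1/4})+O(1/|V|)$.
\end{proof}

\begin{theorem}\label{th:finite}
For all $k$, $C$, and $\varepsilon>0$, there is an $m$ with the following property. Let $A$ and $B$ be structures on a finite set $V$ such that $A|U\cong B|U$ whenever $|U|\le m$. Then some permutation $\pi$ of $V$ satisfies $A(y)=B(\pi(y))$ for all but at most $\varepsilon|V|^k$ tuples $y$.
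\end{theorem}

\begin{proof}
We choose a large integer $q$, then a large multiple $N$ of $q$, and then a large $m$. We may assume that $|V|>m$, since otherwise $A\cong B$. Extend $A$ and $B$ arbitrarily to $V^k$, and view them as interpretations on $V$ with the uniform distribution.

At least half of the lists $x\in V^N$ admit an equivalence relation on $[N]$ and two orders that fit it. Otherwise, apply Lemma~\ref{lm:blow} to the set $E$ of the remaining lists, with $r=N$, $w=0$, and $L=\max(2k,N)+N$. All transversals lie in $E$ with probability at least $2^{-M^N}$. For large $m$, this exceeds the probability that an element is drawn twice, and $m\ge NM$. So in some such outcome, $A$ and $B$ are isomorphic on every set of positions, and Lemma~\ref{lm:align} gives a contradiction.

For $b\in\{0,\dots,q\}$, use the label set $[b]^2\cup\{*\}$. In a labelled list, let the \emph{cells} $Y_a$ and $Y_a'$ consist of the items whose label has first, respectively second, component $a$. Let $p_a$ and $p_a'$ be their relative sizes. For independent uniform $k$-tuples $y,z$ of items, let $I$ be the set of $i$ for which $y_i$ is not labelled $*$. Put $y_i'=z_i$ for $i\in I$ and $y_i'=y_i$ otherwise. Define the cost as
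\[
q^6\sum_{a\le b}\Bigl[\bigl(p_a-\tfrac1q\bigr)^2+\bigl(p_a'-\tfrac1q\bigr)^2\Bigr]
+\mathbb E\Bigl[\mathbf 1[A(y)\ne B(y')]\prod_{i\in I}q\,\mathbf 1\bigl[(y_i,z_i)\in\textstyle\bigcup_aY_a\times Y_a'\bigr]\Bigr].
\]
This is the average of a function of $2k$ items that is bounded in terms of $q$ and $k$.

Consider a list with fitting orders $<,<'$, and call a class \emph{heavy} if it has more than $N/\sqrt q$ items. Arrange the items in two ways: first the heavy classes, one after another and sorted by $<$ or by $<'$, respectively, and then the other items in a common order. Cut both arrangements into $q$ equal intervals. Let the $b$ intervals that meet heavy classes be the cells $Y_a$ and $Y_a'$, and label the remaining items $*$.

The first term of the cost is then zero. The second is the probability that $A(y)\ne B(y')$ when each entry of $y$ in a cell $Y_a$ is replaced by a random item of $Y_a'$. At most $\sqrt q$ cells $Y_a$ are not contained in a single heavy class. Since the orders fit, a disagreement requires an entry in such a cell, two entries in the same cell, or two entries in the same non-heavy class. The cost is therefore at most $k^2/\sqrt q$.

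Some value of $b$ occurs for a fraction at least $1/(2q+2)$ of all lists. By Lemma~\ref{lm:sampling}, $V$ has a labelling of cost at most $2k^2/\sqrt q\le1$. In this labelling, every $p_a$ and $p_a'$ is within $q^{-3}$ of $1/q$. For each $a$ independently, choose a uniformly random maximal matching from $Y_a$ to $Y_a'$. Extend these matchings to a permutation $\pi$ that fixes the elements labelled $*$.

A random tuple has two entries in one cell, or an unmatched entry in a cell, with probability $O(k^2/q)$. Each pair in $Y_a\times Y_a'$ is matched with probability at most $1/(p_a'|V|)$. Hence, for large $q$, the other tuples contribute at most twice the cost to the expected fraction of $y$ with $A(y)\ne B(\pi(y))$. This fraction is thus $O(k^2/\sqrt q)$, which is below $\varepsilon$ for large $q$.
\end{proof}

By Pouzet's examples~\cite{Pouzet79}, the theorem fails with $\varepsilon=0$ for $k\ge3$.

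\section{Conclusion and future work}\label{sec:future}

For independent, identically distributed objects, injective groundings, and a thorough speaker, we have determined what ungrounded descriptions reveal about relations of any arity. Scenes of all sizes fix the meanings up to a replacement of hidden linear orders. When there is no such order, scenes of size quadratic in the arity fix them almost everywhere.

Several questions remain. The exponent $c$ in Theorem~\ref{th:bounded} comes from Ramsey's theorem and is very small, and we have not tried to optimise the dependence of $m$ on $\varepsilon$ in Theorem~\ref{th:finite}. It would be useful to know the true rates. A second question is for which candidate classes an optimal instance can be found efficiently. Finally, natural speakers mention only a few facts about a scene, and natural scenes contain dependent objects. One may ask how far the assumptions can be relaxed in these directions before new kinds of ambiguity appear.

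\end{document}
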